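# COVERING THE SHELL: NEGATIVE SAMPLE COMPLEXITY FOR CONVEX MODES IN THE SUP NORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Negative-sampling anomaly detection needs synthetic negatives in the thin shell around the normal region. For box-shaped modes, Anonymous (2027) covers the sup-norm shell at a cost independent of the dimension $D$, and leaves convex modes open. We determine the cost for convex modes up to the constant in the exponent. Let the positives be uniform on an unknown convex body whose volume grows by a factor $e^s$ when the shell is added. We count the negatives spent per hit on a worst-case region filling a fixed fraction of the shell. For $1/D\le s\le D^{1/250}$ and at most $\exp(D^{1/10})$ positives, the answer is $s^{-1}D^{\Theta(s)}$, up to constant factors. *Limits:* the lower bound holds for every generator with that many positives, whatever its running time. At the thickness used for boxes, 99% of the shell can receive only a $D^{-c}$ share of the negatives. *Constructions:* one positive per negative attains the bound, using Cauchy-type noise for thin shells and sparse noise for thick ones. *The window:* within the same budget of positives, the least cost over all thicknesses is $\Theta(\log D)$, attained at $s=1/\log D$.

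## 1 INTRODUCTION

The operating limits of a machine are often coupled. A pump may tolerate high temperature or high pressure, but not both at once. Its healthy states may then form a convex set that is far from a box. An early fault lies just outside that set, and a detector trained on synthetic negatives is tested there only if some negatives land there.

Anonymous (2027) shows that uniform negatives reach this shell at an exponentially small rate. For boxes, a designed sampler reaches it at a constant rate (their Theorem 4.2) and controls every region of the shell on which two classifiers might disagree (their Theorem C.3). Convex modes are listed as future work. Does the constant rate survive? If it fails, can a learned generator or a different shell thickness restore it?

We answer these questions for one convex mode with uniform positives. The thickness $s$ is the logarithm of the factor by which the shell enlarges the mode's volume. The shells of their Theorem 4.2 have $s\le1$. Our contributions:

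- **Limits** (§3). For $1/D\le s\le D^{1/250}$, every generator with at most $\exp(D^{1/10})$ positives can be made to spend $cs^{-1}D^{cs}$ negatives per hit on 99% of the shell (Theorem 3.2). The proof combines an explicit body, whose translates all miss most of its shell, with a reduction from arbitrary generators to translations.
- **Constructions** (§4). For every $s>0$, adding independent noise to one positive costs at most $Cs^{-1}D^{Cs}$ on every convex mode (Theorems 4.2 and 4.3).
- **The operable window** (§5). With at most $\exp(D^{1/10})$ positives, the cost is $D^{\Theta(1)}$ at $s=1$, and its minimum over $s$ is $\Theta(\log D)$ (Corollary 5.1).

All proofs are in the appendices.

## 2 BACKGROUND AND RELATED WORK

Negative sampling labels observations as normal and trains a classifier against a synthetic contrast class (Steinwart et al., 2005; Sipple, 2020). We use the sup-norm fault depth of Anonymous (2027), in units that make the shell one unit deep. Write $Q=[-1,1]^D$ and $|\cdot|$ for volume. The *shell* of a convex body $K\subset\mathbb R^D$ is $A=(K+Q)\setminus K$.

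**Definition 2.1 (Covering cost).** Fix $s>0$ and $\delta\in(0,1)$. A convex body $K$ and a Borel set $\Delta\subseteq A$ form an *admissible pair* if
$$|K+Q|\le e^s|K|,\qquad |\Delta|\ge\delta(1-e^{-s})\,|K+Q|. \tag{1}$$
A *generator* is a measurable randomized map from $M$ independent uniform points of $K$ to a negative $v\in\mathbb R^D$. It may depend on $D,s,\delta$. The *covering cost* is
$$N^\star(D,s,M)=\inf_{\text{generators}}\ \sup_{(K,\Delta)\text{ admissible}}\ \frac1{\mathbb P(v\in\Delta)}.$$

Condition (1) implies $|\Delta|\ge\delta|A|$, and says exactly this when the thickness equals $s$. The region $\Delta$ is fixed before the positives are drawn. Throughout, $c,C>0$ depend only on $\delta$ unless stated otherwise, and $D\ge D_0(\delta)$.

Perturbing data to obtain negatives is established practice (Ceylan & Gutmann, 2018; Yoon et al., 2023). The closest geometric work is Euclidean. Belkin et al. (2013) estimate the surface area of a convex body by adding Gaussian noise to interior points. Narayanan & Niyogi (2008) use such noise and a membership oracle to sample its boundary. Kothari et al. (2014) and Neeman (2014) test surface area through noise sensitivity. Our use of Cauchy variables to reproduce the $\ell_1$ norm comes from sketching (Indyk, 2006), where the logarithmic mean of a truncated Cauchy variable is also familiar.

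On the side of lower bounds, random points are known to be inefficient for learning a convex body (Goyal & Rademacher, 2009) or its volume (Eldan, 2011). Like those papers, we hide information in a random body. Their results do not imply ours, because covering a shell does not require learning the body. Euclidean shells of small constant thickness can in fact be covered at constant cost (Remark 5.2).

## 3 THE LIMITS OF SHELL SAMPLING

### 3.1 Boxes versus convex modes

The dimension-free rate for boxes carries over to Definition 2.1. The following adapts the sampler of Anonymous (2027).

**Proposition 3.1 (Boxes).** *If $K$ is restricted to axis-aligned boxes and $M\ge8D/(\delta(1-e^{-s}))$, the covering cost is at most $6/\delta$.*

**Theorem 3.2 (Lower bound for every generator).** *If $M\le\exp(D^{1/10})$ and $0<s\le D^{1/250}$, then*
$$N^\star(D,s,M)\ \ge\ c\,\min\{D,1/s\}\,D^{cs}.$$

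The hard modes lie in a common bounded set, so they can be rescaled, together with the fault depth, into $[0,1]^D$.

**Corollary 3.3 (Criterion blindness returns).** *Take $s=1$ and $\delta=0.99$. For every scheme that produces $N$ possibly dependent negatives from at most $\exp(D^{1/10})$ positives, there is an admissible pair such that $\mathbf 1_K$ and $\mathbf 1_{K\cup\Delta}$ agree on the entire training sample with probability at least $1-CND^{-c}$.*

On that event, no criterion that sees classifiers only through the sample can separate the true mode from one that also accepts 99% of the shell.

### 3.2 A shell that translates miss

The example bounds the product of the sensors' margins from below. On $(-1,1)^d$ put
$$V(x)=\sum_{i=1}^d\log\frac1{1-|x_i|},\qquad L_a=\{V\le a\},\qquad \alpha=\frac{a_0}{\log d},\qquad b=\frac{d-1}{1+\alpha}, \tag{2}$$
and set $V=\infty$ elsewhere. Then $L=L_b$ is a symmetric convex body. Write $Q_d=[-1,1]^d$.

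**Proposition 3.4 (Translates miss the shell).** *For each $\gamma\in(0,1/10)$ there are $a_0,c,C,d_0$, depending only on $\gamma$, such that the following holds for $d\ge d_0$. Suppose $|L+\varepsilon Q_d|=e^s|L|$ with $0<s\le\sqrt d$, and let $A_L=(L+\varepsilon Q_d)\setminus L$. There is a Borel set $\Gamma\subseteq A_L$ with $|\Gamma|\ge(1-2\gamma)|A_L|$ and*
$$r(L,\Gamma):=\sup_{\xi\in\mathbb R^d}\frac{|((1+d^{-3})L+\xi)\cap\Gamma|}{|L|}\ \le\ Cs\,d^{-cs}. \tag{3}$$

The intuition is as follows. Moving every margin by $\varepsilon\approx s/d$ changes $V$ by order $s\log d$, because order $\log d$ dyadic scales of margins contribute comparably. A translation instead raises about half of the margins and lowers the others, so these contributions cancel. Enlarging the translation pushes points out through the walls of the cube. Reaching most of the shell is therefore a large deviation of order $s\log d$.

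### 3.3 Generators reduce to translations

A generator could learn the body (2). We prevent this by making it a cross-section whose position depends on the remaining coordinates in an unknown way.

**Proposition 3.5 (Reduction to translations).** *Let $d=\lfloor D^{1/120}\rfloor$, $M\le\exp(D^{1/10})$ and $s\le\sqrt d$. Let $L\subset\mathbb R^d$ be any origin-symmetric convex body with $|L+Q_d|<e^s|L|$, and let $\Gamma$ be a Borel subset of $A_L=(L+Q_d)\setminus L$. For every generator there are a convex body $K\subset\mathbb R^D$ with $|K+Q|\le e^s|K|$ and a Borel set $\Delta\subseteq A$ such that*
$$\frac{|\Delta|}{|K+Q|}\ge\frac{|\Gamma|-|A_L|/d}{|L+Q_d|},\qquad \mathbb P(v\in\Delta)\le C\,r(L,\Gamma)+Ce^{-d}.$$

## 4 TWO SAMPLERS

Both samplers output $v=u+\xi$, where $u$ is one positive and $\xi$ is independent noise. Hence
$$\mathbb P(v\in\Delta)=\frac1{|K|}\int_\Delta\mathbb P(x-\xi\in K)\,dx. \tag{4}$$

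**(B1) Cauchy-type noise.** Let $\zeta$ have independent symmetric infinitely divisible coordinates, with no Gaussian part and with Lévy measure $r^{-2}\mathbf 1\{|r|\le D^3\}\,dr$. This is Cauchy noise with its largest jumps removed.

Let $h(n)=\|n\|_1$ be the support function of $Q$, let $h_K$ be that of $K$, and let
$$f(x)=\max_{h(n)=1}\big(\langle n,x\rangle-h_K(n)\big)$$
be the signed distance to $K$. For a sufficiently thin shell, the tangent plane predicts whether the noise reaches $K$.

**Lemma 4.1 (Linearization).** *Suppose $|K+Q|\le e^s|K|$ and $\mathbb E|\langle n,\xi\rangle|\le\Lambda h(n)$ for all $n$, where $1\le\Lambda\le1/s$. Put*
$$F_\theta=\{x\in A:\ \langle\nabla f(x),\theta\rangle\ge1,\ x-\theta\notin K\}.$$
*Then $\mathbb E|F_\xi|\le Cs\sqrt{s\Lambda}\,|K|$, with $C$ absolute. The same holds with any origin-symmetric convex body in place of $Q$.*

For $\zeta$ we have $\Lambda=O(\log D)$, so the lemma covers an inner layer of thickness about $1/\log D$. One further jump along a coordinate axis reaches most of the remaining shell.

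**Theorem 4.2 (Thin shells).** *There is $s_0=s_0(\delta)>0$ such that, for $0<s\le s_0$, the noise $\xi=t\zeta$ with $t=\min\{1,s_0/(s\log D)\}$ gives $\mathbb P(v\in\Delta)\ge cs\,D^{-Cs}$ for every admissible pair.*

**(B2) Sparse noise.** Choose $S$ uniformly among the sets of at most $k$ coordinates. Draw $\xi$ uniformly from $[-D-2,D+2]^S$, with the other coordinates zero. This works because most points of $K+Q$ can be moved into $K$ by changing $O(1+s)$ coordinates.

**Theorem 4.3 (Thick shells).** *For $s\ge s_0$, sparse noise with a suitable $k=k(s,\delta)\le Cs$ gives $\mathbb P(v\in\Delta)\ge D^{-Cs}$ for every admissible pair.*

## 5 THE OPERABLE WINDOW

**Corollary 5.1 (The covering law).** *Let $1\le M\le\exp(D^{1/10})$. For $1/D\le s\le D^{1/250}$,*
$$\frac cs\,D^{cs}\ \le\ N^\star(D,s,M)\ \le\ \frac Cs\,D^{Cs}.$$
*Moreover $\inf_{s>0}N^\star(D,s,M)=\Theta(\log D)$, and $s=1/\log D$ attains this order.*

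**Remark 5.2 (The role of the sup norm).** Replace $Q$ by the Euclidean unit ball and take $\xi$ standard Gaussian. Lemma 4.1 applies with $\Lambda=1$, and (4) gives $\mathbb P(v\in\Delta)\ge0.15\,|\Delta|/|K|-Cs^{3/2}$. This is at least $cs$ when $s\le c(\delta)$. Euclidean shells of small constant thickness therefore have dimension-free cost for all convex modes. The growth in Corollary 5.1 arises from combining general convex modes with per-sensor fault depth.

## 6 CONCLUSIONS AND FUTURE WORK

Constant-cost coverage of the sup-norm shell does not extend from boxes to convex modes, even with $\exp(D^{1/10})$ positives. Within that budget, the worst-case cost is polynomial at constant thickness and logarithmic at the best thickness. One noisy positive matches the lower bound up to constant factors and the constant in the exponent.

**Limitations.** The results concern hitting a worst-case large part of the shell, which is more demanding than landing somewhere in it. The hard modes are elongated. We have not optimized the constants or the exponents $1/10$ and $1/250$, and we make no claim at practical dimensions. Our samplers do not supply exact importance weights. The sharp exponent, and the number of positives at which constant cost returns, remain open.

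## A NOTATION AND STANDARD FACTS

For a vector, $|\cdot|$ is the Euclidean norm. The signed distance $f$ is convex, and $h(\nabla f)=1$ wherever it is differentiable. The set $K_t=\{f\le t\}$ is $K+tQ$ for $t\ge0$ and the inner parallel body for $t<0$. Let $S_K$ be the surface area measure of $K$, and put $\operatorname{Per}(K)=\int h\,dS_K$ and $\sigma=\operatorname{Per}(K)/|K|$. Facts (F1)–(F4) hold for every symmetric convex body $Q$; see Schneider (2014).

**(F1)** $\operatorname{Per}$ is monotone under inclusion, and $|K_b|-|K_a|=\int_a^b\operatorname{Per}(K_t)\,dt$ by the coarea formula.

**(F2)** $t\mapsto|K_t|$ is log-concave by Brunn–Minkowski. Hence $|K_t|\le e^{\sigma t}|K|$ for all real $t$, and $\operatorname{Per}(K_1)\le\sigma|K_1|$.

**(F3)** $S_{K_1}-S_K$ is a nonnegative measure, by the expansion into mixed area measures.

**(F4)** For $\theta\ne0$, parametrize the lines parallel to $\theta$ as $y+r\theta$ with $y\perp\theta$, and measure them by $d\ell=|\theta|\,dy$. Lebesgue measure is then $d\ell\,dr$. For $t\in\{0,1\}$ and almost every line meeting $K_t$, the function $f$ is differentiable at the upper endpoint $r_t$ of the chord. Call its slope there $m_t$. Cauchy's projection formula gives, for Borel $\varphi\ge0$,
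$$\int_{\ell\cap K_t\ne\emptyset}\varphi(m_t)\,d\ell=\int\varphi\Big(\frac{\langle n,\theta\rangle}{h(n)}\Big)\langle n,\theta\rangle_+\,dS_{K_t}(n).$$

**(F5)** If a convex body $W$ has centroid $0$, then $|W|\le|W\cap E|\,|P_{E^\perp}W|$ for every subspace $E$, where $P$ denotes orthogonal projection (Spingarn, 1993).

**(F6)** A sum of $n$ independent real random variables with densities at most $B$ has density at most $CB/\sqrt n$, with $C$ absolute (Bobkov & Chistyakov, 2014).

If $|K_1|\le e^s|K|$ with $s\le1$, then (F1) and (F2) give
$$\sigma\le\frac{|A|}{|K|}\le2s,\qquad |A|-\operatorname{Per}(K)\le\operatorname{Per}(K_1)-\operatorname{Per}(K)\le\sigma|A|\le4s^2|K|. \tag{5}$$

## B PROOFS FOR SECTION 3

### B.1 Boxes

*Proof of Proposition 3.1.* Let $\widehat K$ be the coordinate min/max box, and sample uniformly from its shell $\widehat A$. Put $\eta=\delta(1-e^{-s})/2$. We have $\mathbb E|\widehat K|/|K|=(1-\frac2{M+1})^D\ge1-\eta/2$. So with probability at least $1/2$, $|\widehat K|\ge(1-\eta)|K|$.

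On that event, comparing side lengths gives $|\widehat K+Q|\ge(1-\eta)|K+Q|$. Hence $|\Delta\cap\widehat A|\ge\eta|K+Q|$, while $|\widehat A|\le|A|+\eta|K|\le(3\eta/\delta)|K+Q|$. The hit probability is at least $\delta/6$. □

### B.2 The example

Put $Z=\int_{-1}^1(1-|u|)^\alpha du=2/(1+\alpha)$.

**Lemma B.1 (One coordinate).** *There are absolute constants $\beta\in(0,1/100]$ and $C_1$ with the following property. For $0<\alpha,\varepsilon\le1/100$ and $w=1+\varepsilon$, let*
$$J(\xi)=\int_{|u|<1,\ |u+\xi|<w}(1-|u|)^{\alpha+\beta}\Big(1-\frac{|u+\xi|}w\Big)^{-\beta}du.$$
*Then $J(\xi)\le0.95Z$ for $|\xi|>1/4$, and*
$$J(\xi)\le Z\exp\Big(-\frac{\beta\varepsilon}\alpha\,(1-\alpha-C_1\varepsilon^\alpha)\Big)\qquad\text{for }|\xi|\le1/4.$$

*Proof.* By symmetry take $\xi\ge0$. All constants here are absolute and independent of $\beta$. If $\xi>1/4$, the domain has length at most $1.76$, so $J\le2w^\beta\int_0^{0.88}x^{-\beta}dx\le0.95Z$.

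Now let $\xi\le1/4$. Put $\psi(x)=(1+x)^{-\beta}$ for $x>-1$ and $\psi(x)=0$ otherwise. With $a=1-|u|$,
$$w^{-\beta}J=\int_{-1}^1a^\alpha\,\psi\Big(\frac{\varepsilon+|u|-|u+\xi|}a\Big)du.$$
The numerator equals $\varepsilon-\xi$ for $u>0$ and $\varepsilon+\xi$ for $u<-\xi$. On $(-\xi,0)$ it lies between these values and $a\ge3/4$, so replacing it by $\varepsilon+\xi$ changes the integral by at most $6\beta\xi^2$. Thus
$$w^{-\beta}J\le Z+I(\varepsilon+\xi)+I(\varepsilon-\xi)+6\beta\xi^2,\qquad I(y)=\int_0^1a^\alpha\big(\psi(y/a)-1\big)\,da.$$

For $a<|y|$, the integrand of $I(y)$ is nonpositive if $y>0$ and equals $-a^\alpha$ if $y<0$. For $a>|y|$ we use
$$\psi(x)-1\le-\beta x+C\beta x^2(1-|x|)^{-1/2}\qquad(|x|<1).$$
For $x\ge-1/2$ this is Taylor's theorem. For $x<-1/2$ it follows from $T^{2\beta}-1\le2\beta(T-1)$ with $T=(1-|x|)^{-1/2}$. Integrating gives
$$I(y)\le-\frac\beta\alpha\big(y-y|y|^\alpha\big)+C\beta|y|^{1+\alpha}-\tfrac12(-y)_+^{1+\alpha}.$$

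Set $y=\varepsilon+\xi$. The odd function $x|x|^\alpha$ has derivative at most $2y^\alpha$ on $[-y,y]$, so its values at $\varepsilon\pm\xi$ sum to at most $4\varepsilon y^\alpha$. Therefore
$$w^{-\beta}J-Z\le-\frac{2\beta\varepsilon}\alpha+\beta y^\alpha\Big(\frac{4\varepsilon}\alpha+Cy\Big)-\tfrac12(\xi-\varepsilon)_+^{1+\alpha}.$$
If $y\ge\varepsilon/\alpha$, then $\xi-\varepsilon\ge0.98y$, and the last two terms have nonpositive sum once $\beta$ is a small enough constant. If $y<\varepsilon/\alpha$, then $y^\alpha\le2\varepsilon^\alpha$, and their sum is at most $C\beta\varepsilon^{1+\alpha}/\alpha$. The claim follows from $1\le Z\le2$ and $w^\beta\le e^{\beta\varepsilon}$. □

*Proof of Proposition 3.4.* **Volumes.** For a uniform point of the cube, $V$ has the Gamma density $g(a)=a^{d-1}e^{-a}/(d-1)!$. So $|L_a|=2^d\int_0^ag$, which is log-concave in $a$. Its logarithmic derivative at $b$ is at least $(\log g)'(b)=\alpha$ and at most $d/b\le2$. Hence, for $x\ge0$,
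$$|L_{b-x}|\le e^{-\alpha x}|L|,\qquad|L_{b+x}|\le e^{2x}|L|. \tag{6}$$
For large $d$ we have $(\log g)'\le2\alpha$ on $[b-1/\alpha,b]$. Stirling's formula and $d-1-b=\alpha b$ then give
$$|L|\ge\frac{2^dg(b)}{e^2\alpha}\ge\frac{c\,Z^de^{\alpha b}}{\alpha\sqrt d}. \tag{7}$$

Put $w=1+\varepsilon$ and $s_w=d\log w$. We have
$$wL\subseteq L+\varepsilon Q_d\subseteq wL_{b+s_w}.$$
The first inclusion uses $L\subseteq Q_d$. The second uses $1-|u_i+\varepsilon q_i|/w\ge(1-|u_i|)/w$ for $|q_i|\le1$. By (6), $s/3\le s_w\le s$. In particular $\varepsilon\le2d^{-1/2}$, so we can fix $a_0$ such that $\alpha+C_1\varepsilon^\alpha\le\gamma/4$ for all large $d$.

**The layer.** Suppose first that $s\log d\ge1$. Define
$$\theta=(1-\gamma)s_w/\alpha,\qquad H=\{x:\ b-\theta<V(x/w)\le b+s_w\}.$$
We claim that, for $\lambda\in\{1,1+d^{-3}\}$ and every $\xi$,
$$|\lambda(L+\xi)\cap H|\le Cs\,d^{-cs}|L|. \tag{8}$$

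Write $w/\lambda=1+\varepsilon'$. Then $0<\varepsilon'\le\varepsilon$ and $d\varepsilon'\ge s_w-d^{-2}\ge(1-\gamma/4)s_w$. Put $V'(u)=V((u+\xi)/(1+\varepsilon'))$. The left side of (8) is $\lambda^d\le2$ times the volume of
$$E=\{u:\ V(u)\le b,\ \ b-\theta<V'(u)\le b+s_w\}.$$
On $E$ we have $1\le e^{\alpha b+\beta\theta}e^{-(\alpha+\beta)V+\beta V'}$. The last factor is a product of the integrands of Lemma B.1, with $\varepsilon'$ in place of $\varepsilon$. If one of them has integral zero, then $|E|=0$. Otherwise let $\widetilde{\mathbb P}$ be the normalized product measure. Then
$$|E|\le e^{\alpha b+\beta\theta}\prod_iJ(\xi_i)\cdot\widetilde{\mathbb P}(b-\theta<V'\le b+s_w). \tag{9}$$

Since $\varepsilon'/\alpha\to0$, both cases of the lemma give $J(\xi_i)\le Z\exp(-\beta(1-\gamma/4)\varepsilon'/\alpha)$. Consequently
$$e^{\beta\theta}\prod_iJ(\xi_i)\le Z^de^{-\beta\gamma s_w/(2\alpha)}\le Z^dd^{-cs}.$$

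If $|\xi_i|\le1/4$, then $J(\xi_i)\ge1/2$, by integrating over $|u|\le1/2$. A change of variables shows that the $i$-th summand of $V'$ then has $\widetilde{\mathbb P}$-density at most $2w/J(\xi_i)\le6$.

If at least $d/2$ coordinates are of this kind, (F6) bounds the probability in (9) by $C(\theta+s_w)/\sqrt d\le Cs/(\alpha\sqrt d)$. Dividing by (7) gives (8). Otherwise $\prod_iJ(\xi_i)\le0.95^{d/2}Z^d$. Since $\theta=O(\sqrt d\log d)$, (7) and (9) give $|E|\le e^{-cd}|L|$. This also implies (8), because $1/\log d\le s\le\sqrt d$.

**The layer fills the shell.** Take $\Gamma=A_L\cap H$, so that (3) follows from (8). We have $A_L\setminus\Gamma\subseteq wL_{b-\theta}\setminus L$ and $L\setminus wL_{b-\theta}=L\cap H$. By (6), and (8) with $\lambda=1$ and $\xi=0$,
$$|A_L\setminus\Gamma|\le|wL_{b-\theta}|-|L|+|L\cap H|\le\big(e^{\gamma s}-1+Cs\,d^{-cs}\big)|L|.$$
This is at most $2\gamma(e^s-1)|L|=2\gamma|A_L|$ when $s\log d\ge C_2$, for a large constant $C_2\ge1$.

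When $s\log d<C_2$, take $\Gamma=A_L$ instead. Then $r(L,\Gamma)\le e^s-1\le2s$, which gives (3) after enlarging $C$. □

### B.3 The reduction

*Proof of Proposition 3.5.* Constants in this proof are absolute. By John's theorem, give $\mathbb R^d$ a Euclidean structure whose unit ball satisfies $B_2\subseteq L\subseteq\sqrt dB_2$. Volume ratios do not depend on this choice. Set
$$k=D-d,\qquad p=10\lceil D^{1/10}\rceil,\qquad T=d^2\sqrt p,\qquad\kappa=2Tp^3\sqrt k.$$
Then $M\le e^{p/10}$ and $\kappa d=o(k)$. Each of $\kappa p/k$, $p^2/k$ and $T^{-2}$ is $O(d^{-4})$.

**Step 1: a random convex body.** Let $G:(\mathbb R^k)^p\to\mathbb R^d$ be multilinear, with independent standard Gaussian coefficients. Put
$$\tau(y)=T\,G(y,\dots,y),\qquad\phi(y)=1+\kappa(1-|y|^2),$$
$$K^0=\{(x,y):\ |y|\le1,\ x\in\tau(y)+\phi(y)L\}.$$
The coordinates of $\tau$ are independent Gaussian fields with covariance $T^2\langle y,y'\rangle^p$. These are the pure $p$-spin fields of spin-glass theory.

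Let $\|G\|$ be the supremum of $\langle n,G(y_1,\dots,y_p)\rangle$ over unit vectors. For numbers $\rho_j\in[-1,1]$ we have $1-\prod_j\rho_j\le\sum_j(1-\rho_j)$. Sudakov–Fernique comparison with a sum of $p+1$ independent Gaussian linear forms therefore gives $\mathbb E\|G\|\le p\sqrt k+\sqrt d$. By Gaussian concentration, $\|G\|\le3p\sqrt k$ with probability at least $1/2$. (Both tools are in Vershynin, 2018.) Call such $G$ *regular*.

For regular $G$ and $|n|\le1$, the Hessian of $\langle n,\tau\rangle$ on the unit ball has norm at most $Tp^2\|G\|\le2\kappa$. So $\langle n,x-\tau(y)\rangle-\phi(y)$ is convex for every $n$ in the polar body $L^\circ\subseteq B_2$. The set $K^0$ is where all these functions are nonpositive, so it is convex.

For any $G$, a uniform point of $K^0$ is $(\tau(y)+\phi(y)z,\,y)$. Here $z$ is uniform on $L$, $y$ has density proportional to $\phi^d$ on the unit ball, and $z,y,G$ are independent. The density of $\omega=1-|y|^2$ is proportional to $(1+\kappa\omega)^d(1-\omega)^{k/2-1}$, whose logarithmic derivative is at most $-k/4$. Thus
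$$\mathcal Y=\{y:\ 0\le1-|y|^2\le4p/k\}\quad\text{satisfies}\quad\mathbb P(y\notin\mathcal Y)\le e^{-p}.$$
On $\mathcal Y$, both $\phi(y)$ and $|y|^{2p}$ are $1+O(d^{-4})$.

**Step 2: its shell.** Put $K^1=K^0+Q_d\times\{0\}$ and
$$\Delta^0=\{(x,y):\ y\in\mathcal Y,\ x\in\tau(y)+\phi(y)\Gamma\}.$$
The set $\Delta^0$ is disjoint from $K^0$. Each section of $K^1$ has volume at most $\phi^d|L+Q_d|$, so $|K^1|/|K^0|\le|L+Q_d|/|L|<e^s$.

The polynomial $t\mapsto|L+tQ_d|-|L|$ has degree $d$ and nonnegative coefficients. So the section of $\Delta^0\cap K^1$ over $y\in\mathcal Y$ has volume at least $\phi^d\big(|\Gamma|-(1-\phi^{-d})|A_L|\big)$. Therefore
$$\frac{|\Delta^0\cap K^1|}{|K^1|}\ge\frac{|\Gamma|-O(d^{-3})|A_L|}{|L+Q_d|}.$$

Let $K$ and $\Delta$ be the images of $K^0$ and $\Delta^0\cap K^1$ under $(x,y)\mapsto(x,Ry)$. For regular $G$, all the bodies $K^1$ contain a common neighborhood of $0$. So in the original coordinates, $K+Q$ lies between $K^1$ and $(1+o(1))K^1$ as $R\to\infty$, uniformly in regular $G$. Fix one $R$ for which both volume assertions of the proposition hold, and return to the original coordinates.

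It remains to show that the generator's output $(x,y)$ lies in $\Delta^0$ with probability at most $3r(L,\Gamma)+Ce^{-d}$, averaged over all $G$. Some regular $G$ then has at most twice this probability.

**Step 3: only one positive matters.** Write the positives as $(x_j,y_j)$, with $x_j=\tau(y_j)+\phi(y_j)z_j$. Except with probability $Me^{-p}+2M^2e^{-k/32}\le e^{-d}$, all $y_j$ lie in $\mathcal Y$ and $|\langle y_i,y_j\rangle|\le1/4$ for $i\ne j$. Condition on such $y_1,\dots,y_M$ and on the generator's internal randomness.

A hit requires $y\in\mathcal Y$. Let $i$ be the first index maximizing $|\langle y,y_i\rangle|$. For $j\ne i$ we have $\langle y,y_i\rangle^2+\langle y,y_j\rangle^2\le5/4$, and so $\langle y,y_j\rangle^2\le5/8$.

For each fixed $i$, let $\mathcal F_i$ be generated by the positives and $(\tau(y_j))_{j\ne i}$. The output, and the event that the selected index is $i$, are $\mathcal F_i$-measurable. We bound the hit probability given $\mathcal F_i$ on that event.

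Given only $(\tau(y_j))_{j\ne i}$, the field $\tau$ is Gaussian. Call its mean $m$. Each coordinate has covariance $T^2\Sigma$, where
$$\Sigma(y',y'')=\langle y',y''\rangle^p-a(y')^\top\Sigma_0^{-1}a(y''),$$
$$a(y')=(\langle y',y_j\rangle^p)_{j\ne i},\qquad\Sigma_0=(\langle y_j,y_l\rangle^p)_{j,l\ne i}.$$
Diagonal dominance gives $\Sigma_0\succeq I/2$. Both $|a(y)|^2$ and $|a(y_i)|^2$ are at most $M(5/8)^p\le e^{-p/3}$. Hence $\Sigma(y,y)$ and $\Sigma(y_i,y_i)$ are $1+O(d^{-4})$.

Regress the field further on $\tau(y_i)$. The residual field is independent of all the $\tau(y_j)$ and $z_j$, hence of the output. At the output point we obtain
$$\tau(y)=m(y)+\rho\,\big(\tau(y_i)-m(y_i)\big)+T\nu g,\qquad\rho^2+\nu^2=1+O(d^{-4}). \tag{10}$$
Here $\rho$ and $\nu\ge0$ are $\mathcal F_i$-measurable, and $g$ is standard Gaussian in $\mathbb R^d$ given $\mathcal F_i$ and $z_i$.

**Step 4: that positive's place in its section is unknown.** Given $\mathcal F_i$, the density of $z_i$ is proportional to
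$$\mathbf 1_L(z)\exp\Big(-\frac{|x_i-m(y_i)-\phi(y_i)z|^2}{2T^2\,\Sigma(y_i,y_i)}\Big).$$
The $\mathcal F_i$-measurable event $|x_i-m(y_i)|\le4T\sqrt p$ fails with probability at most $e^{-2p}$. Summed over $i$, this is at most $e^{-d}$. When the event holds, the exponent varies over $L$ by $O(\sqrt{pd}/T)=o(1)$. So the density is at most $2/|L|$.

By (10), a hit means
$$\xi_0+\lambda z_i-\frac{T\nu}{\phi(y)}\,g\in\Gamma,\qquad\lambda=\rho\,\frac{\phi(y_i)}{\phi(y)},$$
where $\xi_0$ is $\mathcal F_i$-measurable. There are two cases.

- If $T\nu\ge10$, the Gaussian term has density at most $(50\pi)^{-d/2}$. Also $|\Gamma|\le e^s|L|\le e^s(2\pi e)^{d/2}$. The hit probability is at most $e^s(e/25)^{d/2}\le e^{-d}$.
- If $T\nu<10$, then (10) gives $|\lambda|=1+O(d^{-4})$. So $\lambda z_i$ is supported in $(1+d^{-3})L$ and has density at most $3/|L|$. Conditioning on $g$, the hit probability is at most $3r(L,\Gamma)$.

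Summing over the disjoint events that select each index completes the proof. □

### B.4 The lower bound

*Proof of Theorem 3.2.* Take $\gamma=(1-\delta)/10$ and $d=\lfloor D^{1/120}\rfloor$, so that $s\le\sqrt d$. Apply Proposition 3.4 at thickness $(1-\gamma)s$, rescale so that $\varepsilon=1$, and apply Proposition 3.5. The resulting pair is admissible, since
$$\frac{|\Delta|}{|K+Q|}\ge(1-3\gamma)\big(1-e^{-(1-\gamma)s}\big)\ge(1-4\gamma)(1-e^{-s}).$$
Its hit probability is at most $Cs\,d^{-cs}+Ce^{-d}\le C\max\{s,1/D\}\,D^{-c's}$. □

*Proof of Corollary 3.3.* Apply Theorem 3.2 to the generator that returns one of the $N$ negatives uniformly at random. The expected number of negatives in $\Delta$ is at most $CND^{-c}$, and no positive lies in $\Delta$. □

## C PROOFS FOR SECTIONS 4 AND 5

### C.1 Linearization

*Proof of Lemma 4.1.* Fix $\theta\ne0$ and use the lines of (F4). Let $l_0\le l_1$ be the parameter lengths of the chords of $K$ and $K_1$, taken as zero for empty chords. On each line $F_\theta$ has length at most $1$, because on $F_\theta$ the convex function $f$ has slope at least $1$ and values in $(0,1]$.

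**Lines with $l_0\ge1$.** A point $r$ of $F_\theta$ has positive slope, so $r>r_0$. Since $r-1$ is outside the chord and $l_0\ge1$, we get $r-1>r_0$. Convexity gives $m_0\le f(r)/(r-r_0)<1\le m_1$.

On any line, $m_0\ge1$ implies $m_1\ge1$. So by (F4) with $\varphi=\mathbf 1_{[1,\infty)}$ and (F3), the lines with $m_0<1\le m_1$ have measure at most $\int|\langle n,\theta\rangle|\,d(S_{K_1}-S_K)$. By (5), their expected contribution to $|F_\xi|$ is at most $4\Lambda s^2|K|$.

**Lines with $l_0<1$.** Here $F_\theta$ has length at most $\min(1,l_1-l_0)\le\min(l_1,2)-\min(l_0,2)$. The last expression is nonnegative on every line. With $W=K\cap(K+2\theta)$, its integral over all lines is
$$|A|-|K_1\cap(K_1+2\theta)|+|W|\ \le\ |A|-\operatorname{Per}(W),$$
because $W+Q\subseteq K_1\cap(K_1+2\theta)$. We set $\operatorname{Per}(W)=0$ if $|W|=0$.

Write $|W|=(1-a)|K|$. By (F1) and (F2), for $t>0$,
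$$t\operatorname{Per}(W)\ge|W|-|W_{-t}|\ge|W|-|K_{-t}|\ge(1-a-e^{-\sigma t})|K|.$$
Taking $\sigma t=\sqrt{2a}$ gives $\operatorname{Per}(W)\ge(1-\sqrt{2a})\operatorname{Per}(K)$. By (5), these lines contribute at most $(4s^2+2s\sqrt{2a})|K|$.

Finally, $a|K|=\int\min(l_0,2)\,d\ell\le2\int\langle n,\theta\rangle_+\,dS_K$. So $\mathbb Ea\le4\Lambda s$ when $\theta=\xi$. Jensen's inequality and $s\le s\Lambda\le1$ finish the proof. □

### C.2 Thin shells

*Proof of Theorem 4.2.* Until the last paragraph, $C$ is absolute.

**The noise.** Restoring the removed jumps turns $\zeta$ into a vector of independent Cauchy variables of scale $\pi$, and changes it with probability at most $2/D^2$. For $\|n\|_1=1$, stability of the Cauchy law therefore gives $\mathbb P(\langle n,\zeta\rangle\ge1)\ge1/4$. Splitting the jumps at size $1$ gives $\mathbb E|\zeta_i|\le\sqrt2+6\log D$, so we may take $\Lambda=7\log D$.

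The vector $t\zeta$ is the symmetric sum of a Poisson process of jumps along the coordinate axes. Its intensity on each axis is $t\,r^{-2}dr$ for $|r|\le tD^3$, and $tD^3\ge D^2$ for large $D$.

**The inner layer.** Call $x\in K_t\setminus K$ *good* if $\mathbb P(x-t\zeta\in K)\ge1/8$, and *bad* otherwise. Apply Lemma 4.1 with $tQ$ and $t\zeta$. The thickness is at most $\sigma t\le2st$, and $st\log D\le s_0$. Almost every bad point belongs to the exceptional set of the lemma with probability at least $1/8$. Hence
$$|\{\text{bad points}\}|\le C\sqrt{s_0}\,st\,|K|. \tag{11}$$

**Usable lines.** Consider the oriented lines, in the $2D$ directions $e\in\{\pm e_i\}$, that meet the interior of $K$. By (F4) their total measure is $\operatorname{Per}(K)$. On almost every one, $f$ increases from $0$ to $1$ along $[r_0,r_1]$, with slopes in $[m_0,m_1]\subseteq(0,1]$.

For a family $\mathcal U$ of such lines and $x\in A$, define
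$$\omega_{\mathcal U}(x)=\sum_e\langle\nabla f(x),e\rangle_+\,\mathbf 1\{\text{the line through }x\text{ in direction }e\text{ is in }\mathcal U\}.$$
Then $\omega_{\mathcal U}\le\|\nabla f\|_1=1$. Integrating along lines shows that $\int_A\omega_{\mathcal U}$ equals the measure of $\mathcal U$.

Put $B=(s/s_0)\log D$. Call a line *usable* if

1. $m_0\ge D^{-2}$;
2. $m_1\le e^Bm_0$;
3. for at least half of the levels in $(0,t]$, the point of $[r_0,r_1]$ at that level of $f$ is good.

By (F4), condition 1 fails on measure at most $\operatorname{Per}(K)/D\le2s|K|/D$.

For condition 2, take $\varphi(m)=\log_+(D^2m)$, which is nondecreasing and at most $2\log D$ on $(0,1]$. By (F3), (F4) and (5), the integral of $\varphi(m_1)-\varphi(m_0)$ over our lines is at most $8s^2|K|\log D$. So the lines satisfying condition 1 but not condition 2 have measure at most $8s_0s|K|$.

Each line failing condition 3 contributes at least $t/2$ to the integral of $\omega_{\text{all lines}}$ over the bad points. By (11), these lines have measure at most $C\sqrt{s_0}\,s|K|$.

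Let $\omega$ correspond to the usable lines. We have $|\Delta|\ge\delta s|K|/2$. Using (5), and choosing $s_0$ small in terms of $\delta$,
$$\int_\Delta\omega\ \ge\ |\Delta|-\int_A(1-\omega)\ \ge\ \Big(\frac\delta2-4s-\frac2D-8s_0-C\sqrt{s_0}\Big)s|K|\ \ge\ \frac{\delta s}4|K|. \tag{12}$$

**One more jump.** Fix $x\in A$, and a usable line through $x$ whose direction satisfies $\langle\nabla f(x),e\rangle>0$. Its good points in $[r_0,r_1]$ have total length at least $t/(2m_1)$. They lie within distance $1/m_0\le D^2$ of $x$. So the jumps $j$ along this axis for which $x-j$ is good have intensity at least
$$t\,m_0^2\cdot\frac t{2m_1}\ \ge\ \tfrac12t^2e^{-2B}\langle\nabla f(x),e\rangle.$$
Summing over axes, we can choose a set $\mathcal J$ of such jumps with intensity exactly $\mu=t^2e^{-2B}\omega(x)/16\le1/16$.

Let $N$ count the jumps of $t\zeta$ in $\mathcal J$. The Mecke equation (Last & Penrose, 2017) gives
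$$\mathbb E\big[N\,\mathbf 1\{x-t\zeta\in K\}\big]=\int_{\mathcal J}\mathbb P(x-j-t\zeta\in K)\ \ge\ \mu/8,$$
where the integral is against the jump intensity. Also $\mathbb E[N\mathbf 1\{N\ge2\}]\le\mathbb E[N(N-1)]=\mu^2$. Hence $\mathbb P(x-t\zeta\in K)\ge\mu/8-\mu^2\ge\mu/16$.

By (4) and (12), the hit probability is at least $\delta s\,t^2e^{-2B}/1024$. Since $t\ge s_0D^{-s}$ and $e^B=D^{s/s_0}$, this is at least $cs\,D^{-Cs}$. □

### C.3 Thick shells

Let $\pi_S$ delete the coordinates in $S$. A point has zero-dimensional volume $1$. The next lemma is a partition form of the classical Steiner formula for a cube.

**Lemma C.1.** *For a convex body $W$, the set $W+Q$ has a Borel partition $(R_S)_{S\subseteq[D]}$ with $\pi_SR_S\subseteq\pi_SW$ and $|R_S|=2^{|S|}|\pi_SW|$. Moreover $\sum_S2^{|S|}|R_S|=|W+2Q|$.*

*Proof.* Add the segments $I_j=[-e_j,e_j]$ one at a time, and induct on their number in all dimensions simultaneously. Let $W'=W+I_1+\dots+I_{j-1}$. The set $(W'+I_j)\setminus W'$ meets each line over $\pi_{\{j\}}W'=\pi_{\{j\}}W+I_1+\dots+I_{j-1}$ in length $2$. Partition $W'$ by the induction hypothesis. Partition the new set by pulling back the partition of $\pi_{\{j\}}W'$ and adding $j$ to each label. The same argument with doubled segments gives $|W+2Q|=\sum_S4^{|S|}|\pi_SW|$. □

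*Proof of Theorem 4.3.* Translate the centroid of $K$ to $0$. Set
$$\eta=\delta(1-e^{-s_0}),\qquad\rho=\frac\eta{4D},\qquad k=\big\lceil\log_2(4e^{4+s}/\eta)\big\rceil,\qquad K'=(1-\rho)K.$$
Then $k\le Cs$ and $|\Delta|\ge\eta|K+Q|$. Since $K'+Q\supseteq(1-\rho)(K+Q)$, the set $K'+Q$ omits at most a fraction $\eta/4$ of $K+Q$.

**Most points have a sparse correction.** Tile space by cubes of side $D$. Let $W$ range over the intersections of $K'$ with tiles that have nonempty interior. These pieces cover $K'$. Under a uniform shift of the tiling, each point lies in the $2Q$-inflation of $(1+4/D)^D\le e^4$ tiles on average. So some shift satisfies
$$\sum_W|W+2Q|\le e^4|K+2Q|\le e^{4+s}|K+Q|,$$
where the last step is log-concavity (F2). By Lemma C.1, the sets $R_S$ with $|S|>k$, over all pieces, have total volume at most $2^{-k}e^{4+s}|K+Q|\le\frac\eta4|K+Q|$.

Thus for at least half of the points $x\in\Delta$ there are a set $S$ with $|S|\le k$ and a point $z\in K'$ such that $x-z$ is supported on $S$ and $\|x-z\|_\infty\le D+1$.

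**The correction can be hit.** Put $Q_S=Q\cap\mathbb R^S$. The body $\{(u+q,q):u\in K,\ q\in Q_S\}$ has centroid $0$ and volume $|K||Q_S|$. Its projection on the first factor is $K+Q_S$, and its section over $0$ is $-(K\cap Q_S)$. By (F5), $|K\cap Q_S|\ge e^{-s}|Q_S|$.

By convexity $z+\rho(K\cap Q_S)\subseteq K$, and this set lies in $x+(D+2)Q_S$. There are at most $(D+1)^k$ choices of $S$. Hence
$$\mathbb P(x-\xi\in K)\ge(D+1)^{-k}\,e^{-s}\Big(\frac\rho{D+2}\Big)^k.$$
Equation (4) and $|\Delta|\ge\eta|K|$ give a hit probability of at least $D^{-Cs}$. □

### C.4 The covering law

*Proof of Corollary 5.1.* The two-sided bound follows from Theorems 3.2, 4.2 and 4.3, using $s\le D^s$. Taking $s=1/\log D$ gives cost $O(\log D)$.

For every $s\le D^{1/250}$, Theorem 3.2 and $D^{cs}\ge\max\{1,cs\log D\}$ give cost $\Omega(\log D)$. For larger $s$, every pair admissible with parameters $(D^{1/250},(1+\delta)/2)$ is admissible with parameters $(s,\delta)$, so the same lower bound holds. □
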